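# Finite identification of languages by large teams: no simulation beats cloning

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that a machine is shown the elements of a recursively enumerable language $L$ in arbitrary order. It *finitely identifies* $L$ if it makes exactly one conjecture and that conjecture is a grammar for $L$. A team of $n$ machines, of which at least $m$ succeed, can be turned into a team in which at least $r$ succeed by making $\lceil r/m\rceil$ copies of each member. For learners of functions, cooperation can do far better than this cloning.

It is shown here that for learners of languages cloning is asymptotically optimal. For all fixed $m$ and $r$, the smallest team size that always suffices is
$$(\lceil r/m\rceil-o(1))\,n,$$
even if the new machines are allowed any fixed number of mind changes. In particular, a promise that $m$ of $n$ learners succeed saves only $o(n)$ machines when just one success is wanted. The quantitative form of this result has two further consequences:

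- Replacing a probabilistic finite learner of languages that has success probability $p$ can require $(1-o(1))\frac1p\ln\ln\frac1p$ deterministic machines. So Pitt's connection between probability and team size fails by an unbounded factor.
- The length of a shortest program enumerating a set can exceed the negative logarithm of its a priori enumeration probability by an unbounded amount. This comes from a superlinear lower bound for the game Cats versus Ants, for which only the trivial linear bound was known.

## 1 Introduction

A team of learners receives data about an unknown concept, and each member forms its own hypothesis. The team succeeds if a prescribed number of its members are right. A central question about teams, going back to Smith [Smi82], is when one team can do the work of another. In particular, if many members of a large team are known to be right, how small a team can replace it?

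Write $\mathbf{Team}^m_n\mathbf{I}$ for the family of classes that can be learned under a criterion $\mathbf I$ by $n$ machines, at least $m$ of which must succeed. For identification of functions in the limit, $\mathbf{Ex}$, the question is completely answered. Pitt [Pit89] proved that a probabilistic learner with success probability $p$ is exactly as powerful as $\lfloor 1/p\rfloor$ machines of which one must succeed. Hence, as Pitt and Smith [PS88] showed,
$$\mathbf{Team}^m_n\mathbf{Ex}=\mathbf{Team}^1_{\lfloor n/m\rfloor}\mathbf{Ex}.$$

For finite identification of functions, $\mathbf{Fin}$, where a learner has only one conjecture, the answer is more delicate. Following Freivalds' work on probabilistic learners [Fre79], Jain, Sharma, and Velauthapillai [JSV95] proved that $\mathbf{Team}^m_{2m}\mathbf{Fin}$ equals $\mathbf{Team}^1_2\mathbf{Fin}$ for odd $m$, and equals the larger family $\mathbf{Team}^2_4\mathbf{Fin}$ for even $m$. Thus Pitt's connection fails in its exact form, although a few cooperating machines still replace an arbitrarily large team. Further results on functions appear in [DPVW91, DKV95, AAFS01, Amb08]. At every success ratio, $4n/m$ machines suffice to obtain one success (Proposition 1 below).

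The simulations of [JSV95] rely on the fact that the initial segments of functions form a tree: two programs that have disagreed cannot both be right. Grammars behave differently, since two enumerations may part and later meet again. This paper asks how much of the benefit of cooperation survives for finite identification of languages from positive data, $\mathbf{TxtFin}$. Jain and Sharma [JS95] determined the success ratios at which such a team can be replaced by a single machine. They also showed [JS96] that the exact form of Pitt's connection fails at ratio $\frac12$ for identification of languages in the limit.

We now describe our results informally. Making copies of each machine gives the trivial inclusion
$$\mathbf{Team}^m_n\mathbf{TxtFin}\subseteq\mathbf{Team}^r_{\lceil r/m\rceil n}\mathbf{TxtFin}.$$
Our main result is that, for all $m,r\ge1$ and $\varepsilon>0$, and for all sufficiently large $n$,
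$$\mathbf{Team}^m_n\mathbf{TxtFin}\not\subseteq\mathbf{Team}^r_s\mathbf{TxtFin}\qquad\text{whenever } r\le s\le(\lceil r/m\rceil-\varepsilon)n.$$
For example, suppose that 100 members of a very large team of size $n$ are right. Guaranteeing one correct grammar takes almost $n$ machines, and guaranteeing 101 takes almost $2n$. The estimate is explicit, and letting $m$ grow slowly with $n$ gives the lower bound for replacing probabilistic learners stated in the abstract.

The result also bears on a problem in algorithmic information theory that originates with Chaitin [Cha76] and Solovay [Sol77]. Let $D(S)$ be the length of a shortest program enumerating a set $S$. Let $H(S)$ be the negative logarithm of the probability that an optimal randomized machine enumerates $S$. Solovay proved $D(S)\le 3H(S)+O(\log H(S))$. The factor 3 was lowered to 2 by Vereshchagin [Ver07] for finite sets, and by Shekhovtsov, Vereshchagin, and Zakharov [SVZ23] for all sets.

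The problem is governed by a game called Cats versus Ants. As recorded in [SVZ23], the number of cats needed at threshold $p$ is $O(1/p^2)$, and only the trivial lower bound $\Omega(1/p)$ was known. Ageev's quadratic lower bound [Age02] is for a different game and does not carry over. We prove that $(1-o(1))\frac1p\ln\ln\frac1p$ cats are needed, and deduce that infinitely many finite sets satisfy
$$D(S)\ge H(S)+(1-o(1))\log\log H(S).$$

Our proof uses a discrete version of that game, and we keep its terminology. The game is also related to Felsner's on-line chain partitioning of up-growing orders [Fel97]. One step of our strategy draws evenly on many sources and discards those that the opponent has served. This idea is familiar from lower bounds for on-line matching [KVV90] and cup games [DS87]. The new ingredient is a recursion in which this step improves every strategy that has not yet reached the cloning bound.

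Section 2 fixes notation and defines the learning criteria. Section 3 contains the results and their proofs.

## 2 Preliminaries

### 2.1 Notation

For recursion theory we follow [Rog67]. We write $N$ for the natural numbers and $N^+$ for the positive integers, and $\langle\cdot,\cdot\rangle$ is a computable pairing bijection. The set enumerated by grammar $g$ in a fixed acceptable numbering is $W_g$, and $W_{g,t}$ is the finite part of it enumerated within $t$ steps. A *language* is a recursively enumerable subset of $N$. The binary logarithm is $\log$ and the natural logarithm is $\ln$.

### 2.2 Finite Language Identification

A *text* is an infinite sequence over $N\cup\{\#\}$, where $\#$ marks a pause. The *content* of a sequence is the set of numbers occurring in it. A text is *for* $L$ if its content is $L$. The letters $\sigma$ and $\tau$ denote finite sequences.

**Definition 1** A *learning machine* is a total computable map $\mathbf M$ from finite sequences to $N\cup\{\perp\}$ such that $\mathbf M(\sigma)\ne\perp$ implies $\mathbf M(\tau)\neq\perp$ for every $\tau$ extending $\sigma$.

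The value $\perp$ means that no conjecture has been made yet. A *mind change* is the replacement of one numerical conjecture by another.

**Definition 2** (cf. [Gol67]) Let $b\in N$. A machine $\mathbf{TxtEx}_b$-*identifies* a text $T$ if, on the initial segments of $T$, it makes a conjecture, changes its mind at most $b$ times, and ends with a grammar for the content of $T$. We write $\mathbf{TxtFin}$ for $\mathbf{TxtEx}_0$.

The criterion $\mathbf{Fin}$ is analogous to $\mathbf{TxtFin}$. The input is $f(0),f(1),\ldots$ for a total computable function $f$, and the single conjecture must be a program for $f$.

### 2.3 Finite Language Identification by Teams

**Definition 3** Let $1\le m\le n$. A class $\mathcal L$ of languages is in $\mathbf{Team}^m_n\mathbf{TxtEx}_b$ if there are $n$ machines, not necessarily distinct, such that every text for a member of $\mathcal L$ is $\mathbf{TxtEx}_b$-identified by at least $m$ of them. The family $\mathbf{Team}^m_n\mathbf{Fin}$ is defined likewise.

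One could instead require the same $m$ machines to succeed on all texts for a given language. Our results hold under both conventions. The teams we construct for the separations meet the stronger requirement, and the teams we defeat fail the weaker one.

**Definition 4** A class $\mathcal L$ is in $\mathbf{Prob}^p\mathbf{TxtFin}$ if some machine with access to a fair coin $\mathbf{TxtFin}$-identifies each text for a member of $\mathcal L$ with probability at least $p$.

**Definition 5** $\mathrm{size}_b(m,n,r)$ is the least $s\ge r$ such that $\mathbf{Team}^m_n\mathbf{TxtFin}\subseteq\mathbf{Team}^r_s\mathbf{TxtEx}_b$.

Cloning shows that $\mathrm{size}_b(m,n,r)\le\lceil r/m\rceil n$.

## 3 Results

We first prove the main theorem on teams. We then apply it to redundancy at a fixed success ratio, to probabilistic learners, and to the complexity of enumerating sets.

For comparison, we begin with functions. The following bound uses standard amalgamation, in the spirit of the procedure Simul of [JSV95], and we claim no novelty for it.

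**Proposition 1** $\mathbf{Team}^m_n\mathbf{Fin}\subseteq\mathbf{Team}^1_{\lfloor 4n/m\rfloor}\mathbf{Fin}$.

PROOF. Fix a team of $n$ machines. Let $P(\sigma)$ list the first conjectures made on the segment $\sigma$, with one entry for each machine that has made one.

Let $g(\sigma)$ be a program that copies $\sigma$ and then extends it one value at a time. Having produced $\tau$, it searches for a value $y$ such that at least $m/2$ entries of $P(\sigma)$ compute extensions of $\tau y$. It appends the first such $y$ found.

Suppose the team succeeds on $f$. Let $\sigma_1$ be empty. Let $\sigma_{i+1}$ be the shortest initial segment $\sigma$ of $f$ longer than $\sigma_i$, if there is one, such that

(a) $P(\sigma)$ has at least $m/2$ more entries than $P(\sigma_i)$, or

(b) within $|\sigma|$ steps, $g(\sigma_i)$ produces a value contradicting $\sigma$.

The $i$th new machine conjectures $g(\sigma_i)$ on seeing $\sigma_i$.

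Condition (a) occurs at most $2n/m$ times. If (b) occurs, the first error of $g(\sigma_i)$ is at some $x$ with $|\sigma_i|\le x<|\sigma_{i+1}|$. At least $m/2$ of the original conjectures then agree with $f$ below $x$ and differ from it at $x$. These sets of wrong conjectures are disjoint for different $i$, so (b) occurs at most $2(n-m)/m$ times. Hence there are fewer than $4n/m$ segments $\sigma_i$.

For the last of them, more than $m/2$ entries of $P(\sigma_i)$ compute $f$, and $g(\sigma_i)$ never contradicts $f$. Each of its searches therefore succeeds, and it computes $f$. ∎

For languages, no saving of this kind is possible.

**Theorem 1** *For all $m,r\in N^+$ and $b\in N$,*
$$\lim_{n\to\infty}\frac{\mathrm{size}_b(m,n,r)}{n}=\left\lceil\frac rm\right\rceil .$$

We prove the following explicit form of the lower bound.

**Theorem 2** *Let $m,r\in N^+$ and $0<\beta<1$. Put*
$$q=\left\lceil \frac rm\right\rceil,\qquad \delta=\frac{\beta^m}{4m},\qquad B=\left\lceil\frac{qm}{\delta^2}\right\rceil .$$
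*Suppose that $n\ge B^{q/\delta}$ and $r\le s\le(q(1-\beta)-\delta)n$. Then some class of finite languages belongs to $\mathbf{Team}^m_n\mathbf{TxtFin}$ but does not belong to $\mathbf{Team}^r_s\mathbf{TxtEx}_b$ for any $b$.*

Theorem 1 follows from Theorem 2 and the cloning bound, because $q\beta+\delta\to0$ as $\beta\to0$.

The proof of Theorem 2 is organized around a game. Its ants stand for the grammars of the given team, and its cats for the grammars of the simulating team.

**Definition 6** The game $G(m,n;r,s)$ has $n$ *ants* and $s$ *cats*. Each of them *holds* a finite set, initially empty. A round consists of two moves.

1. The ant player chooses $m$ distinct ants. Let $z$ be the least number that is in no set held by an ant or a cat. The *request* $X$ is the union of $\{z\}$ and the sets held by the chosen ants. These ants now hold $X$. We call $z$ the *marker* of $X$.
2. The cat player chooses $r$ distinct cats that hold subsets of $X$. These cats *move*: they now hold $X$.

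The ant player wins if at some point the cat player has no legal move.

Before the formal argument, we explain the strategy informally for $m=3$ and $r=1$. If the ant player makes a request and never uses its three ants again, the cat that answered is lost, since no later request contains the marker. In this way she eliminates one cat for every three ants that she gives up.

She can do better. She first makes 27 requests with disjoint triples of ants. Call these triples piles; each pile is now guarded by its own cat. She divides the piles into nine groups of three, and in each group makes a request with one ant from each pile. Such a request removes at most one guard, so she can keep 18 guarded piles. She repeats this with their second ants, making 6 requests and keeping 12 piles. With the third ants she makes 4 requests and keeps 8 piles.

She now gives up the 57 ants used in these 19 requests, which eliminates the 19 cats that answered them. It also eliminates the 8 guards of the piles she kept, because all ants holding their markers are gone. The other 24 ants can be used again. Her rate has risen from $1/3$ to $27/57$.

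The same device works when the single request in each group is replaced by a complete earlier strategy. As long as that strategy moves fewer than one cat per ant, a positive fraction of the guards survives every phase, and the rate rises again. For general $m$ and $r$, the rate keeps rising as long as it is below $\lceil r/m\rceil$.

We now make this precise. Fix $m,r,\beta,q,\delta,B$ as in Theorem 2.

**Definition 7** Let $c\ge 0$ be real. We say that $n$ ants *force* $c$ if the following holds in every position, whatever the total numbers of ants and cats. Given any $n$ of the ants, the ant player has a strategy that uses only these ants and, after finitely many rounds, has either won or made at least $c$ distinct cats move since the strategy began.

**Lemma 1** *Let $\rho\ge0$ satisfy $\rho+\delta\le q(1-\beta)$, and let $n_0\ge r/\delta$ be an integer. If $n_0$ ants force $\rho n_0$, then $n$ ants force $(\rho+\delta)n$ for every $n\ge Bn_0$.*

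PROOF. Fix a position and $n$ ants; no other ants are used below. We may assume that the cat player always has a legal move.

By a *call* on $n_0$ ants we mean a play of the assumed strategy with these ants, stopped as soon as at least $\rho n_0$ distinct cats have moved during it. If $\rho=0$, a call has no rounds. Each round moves $r$ cats, so the number of distinct cats moved during a call is at least $\rho n_0$ and at most
$$\rho n_0+r\le(\rho+\delta)n_0\le q(1-\beta)n_0. \tag{1}$$

Each of the $n$ ants is either *working* or *retired*. Initially all are working, and a retired ant is never used again. This bookkeeping is separate from any that is done inside a call.

A cat is *trapped* if it has moved since our strategy began and its set contains a number that is in no working ant's set. Every later request consists of numbers held by working ants together with a new marker. Hence a trapped cat never moves again and remains trapped.

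Put $u=\lceil n_0/(2\delta)\rceil$. Since $n_0/(2\delta)\ge1$, we have
$$n_0\le 2\delta u\qquad\text{and}\qquad u\le n_0/\delta. \tag{2}$$
The ant player repeats the following procedure as long as at least $mu$ ants are working.

**begin** Pass

1. Choose $mu$ working ants and divide them into $u$ *piles* of $m$ ants. Number the ants of each pile from $1$ to $m$.

   For each pile $i$ in turn, play one round with its ants. Let $X_i$ be the request and $z_i$ its marker. The $r$ cats that answer are the *guards* of pile $i$.

   Declare all piles *active*.

2. For $\ell=1,\ldots,m$, carry out phase $\ell$:

   2.1. Divide the active piles into as many groups of $n_0$ piles as possible. The piles left over become inactive.

   2.2. For each group in turn, take ant number $\ell$ from each of its piles, make a call on these $n_0$ ants, and then retire them. A pile of the group becomes inactive if at least $q$ of its guards moved during the call.

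**end** Pass

*Claim 1. Different piles have disjoint sets of guards. During the pass, an ant can hold $z_i$ only if it belongs to pile $i$ or has taken part in a call with an ant of pile $i$. In step 2, a guard of pile $i$ can move only during a call that uses an ant of pile $i$.*

The piles are disjoint and the markers are new, so $z_i\notin X_j$ for $j\ne i$. A guard of pile $i$ holds $z_i$ from the moment it answers $X_i$, so it cannot answer a later $X_j$. This gives the first assertion.

Each ant takes part in at most one call, and it enters that call holding the request of its own pile. A call that uses no ant of pile $i$ therefore makes no request containing $z_i$. The other two assertions follow.

*Claim 2. At least $2\delta mu$ piles are active at the end of the pass.*

By (1) and the disjointness of the guards, at most $(1-\beta)n_0$ piles of a group become inactive in step 2.2. Let $u_\ell$ be the number of piles active after phase $\ell$, with $u_0=u$. Then
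$$u_\ell\ge\beta n_0\lfloor u_{\ell-1}/n_0\rfloor\ge\beta u_{\ell-1}-n_0 .$$
Using $\beta^m=4\delta m$ and (2), we obtain
$$u_m\ge\beta^mu-mn_0\ge 4\delta mu-2\delta mu=2\delta mu .$$

*Claim 3. If the pass retires $t$ ants, then $t>0$, and the pass traps at least $(\rho+2\delta)t$ cats that were not trapped before it.*

A cat that moves during a call ends the call holding a marker introduced in that call. Among the ants, only those of the call can hold this marker, and they are then retired. So the cat becomes trapped. It was not trapped earlier, since it moved. Each call therefore retires $n_0$ ants and traps at least $\rho n_0$ new cats. Together the calls trap at least $\rho t$ new cats.

Now let pile $i$ be active at the end of the pass. Its ants took part in $m$ calls, and at most $q-1$ of its guards moved in each. By Claim 1, its guards moved in no other call. Since $m(q-1)<r$, some guard did not move at all in step 2.

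This guard holds $z_i$. All ants of pile $i$ are retired, and so are all ants that shared a call with them. By Claim 1, no working ant holds $z_i$, so the guard is trapped. It was not trapped before the pass, since it moved in step 1. It is also different from all the cats counted for the calls.

By Claim 2, these guards contribute at least $2\delta mu\ge2\delta t$ further cats. Claim 2 also shows that some pile had all its ants retired, so $t>0$. This proves Claim 3.

By Claim 3 the repetition of passes stops. At that point more than $n-mu$ ants are retired, so at least $(\rho+2\delta)(n-mu)$ cats are trapped. Since $\delta\le q\beta$, we have $\rho+2\delta\le q(1-\beta)+\delta\le q$. By (2) and the assumption $n\ge Bn_0$,
$$(\rho+2\delta)mu\le qmn_0/\delta\le\delta n .$$
Hence at least $(\rho+\delta)n$ cats are trapped, and each of them has moved. ∎

**Lemma 2** *Under the hypotheses of Theorem 2, the ant player has a winning strategy in $G(m,n;r,s)$.*

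PROOF. Let $J=\lfloor q(1-\beta)/\delta\rfloor$. We show by induction on $j\le J$ that $n'$ ants force $j\delta n'$ whenever $n'\ge B^{j+1}$.

For $j=0$ there is nothing to prove. For the step from $j<J$ to $j+1$, apply Lemma 1 with $\rho=j\delta$ and $n_0=B^{j+1}$. Its hypotheses hold because $(j+1)\delta\le q(1-\beta)$ and $B\ge qm/\delta\ge r/\delta$.

Since $q\beta/\delta\ge1$, we have $J+1\le q/\delta$, and so $n\ge B^{J+1}$. Thus $n$ ants force
$$J\delta n>(q(1-\beta)-\delta)n\ge s .$$
There are only $s$ cats, so the strategy must end in a win. ∎

The game is finitely branching. By König's lemma, a winning strategy for the ant player wins within a bounded number of rounds. Whenever such a strategy exists, one can therefore be found from $m,n,r,s$ by exhaustive search.

To pass from the game to learning, we must deal with machines that postpone or change their conjectures. Whenever a machine changes its output, we restart the game above the union of everything enumerated so far. No ant is lost in a restart. This is a search for a stabilizing sequence, in the manner of Blum and Blum [BB75].

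**Lemma 3** *Let $m\le n$ and $r\le s$. If the ant player has a winning strategy in $G(m,n;r,s)$, then some class of finite languages belongs to $\mathbf{Team}^m_n\mathbf{TxtFin}$ but does not belong to $\mathbf{Team}^r_s\mathbf{TxtEx}_b$ for any $b$.*

PROOF. Regard each $e\in N$ as a code for $s$ programs, computing possibly partial maps $\mathbf M_1,\ldots,\mathbf M_s$ on finite sequences. Uniformly in $e$, we enumerate sets $A^e_1,\ldots,A^e_n$ as follows.

**begin** $A^e_1,\ldots,A^e_n$

Enumerate $\langle e,\langle0,0\rangle\rangle$ into each $A^e_i$. Let $\sigma$ be the empty sequence. Go to stage 1.

Stage $d$

1. Let $Y$ be the set of all numbers enumerated so far into any of the sets $A^e_i$. Enumerate $Y$ into every $A^e_i$. For finite $X$, write
$$L(X)=Y\cup\{\langle e,\langle d,z\rangle\rangle\mid z\in X\}.$$
Begin a new play of $G(m,n;r,s)$.

2. Let the winning strategy make its next request $X$. For each of the $m$ chosen ants $i$, enumerate $L(X)$ into $A^e_i$.

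3. Run the following searches in parallel until one succeeds.

   3.1. Search for an extension $\tau$ of $\sigma$, with content contained in $L(X)$, and an index $j$ such that $\mathbf M_j(\sigma)$ and $\mathbf M_j(\tau)$ are both defined and are different. On success, set $\sigma=\tau$ and go to stage $d+1$.

   3.2. Search for $t$ and $r$ distinct indices $j$ such that $\mathbf M_j(\sigma)$ is a number and $W_{\mathbf M_j(\sigma),t}=L(X)$. On success, take these $r$ cats as the cat player's answer and go to step 2.

End stage $d$

**end** $A^e_1,\ldots,A^e_n$

Throughout a stage, the content of $\sigma$ is contained in $Y$. After step 1, the part of $A^e_i$ enumerated so far is $L(Z)$, where $Z$ is the set held by ant $i$.

Every answer in step 3.2 is legal. Indeed, suppose that a chosen cat $j$ holds an earlier request $X'$ of the same stage. Then $L(X')$ and $L(X)$ both occur as finite approximations to $W_{\mathbf M_j(\sigma)}$, so one contains the other. The marker of $X$ is not in $X'$, and therefore $X'\subseteq X$.

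Let
$$\mathcal L=\{L\mid L\text{ is finite and, for some } e,\ A^e_i=L\text{ for at least } m\text{ indices } i\}.$$
The $i$th member of a team for $\mathcal L$ waits for the first number $\langle e,x\rangle$ in its text and conjectures a grammar for $A^e_i$. Each $A^e_i$ is nonempty and contains only pairs with first component $e$. Hence $\mathcal L\in\mathbf{Team}^m_n\mathbf{TxtFin}$.

Suppose that $\mathbf M_1,\ldots,\mathbf M_s$ witness $\mathcal L\in\mathbf{Team}^r_s\mathbf{TxtEx}_b$. By suppressing all mind changes beyond the first $b$, we may assume that no machine makes more than $b$ mind changes on any input. Let $e$ code these machines, and consider the construction for $e$.

*Case 1: There are infinitely many stages.* At every change of stage, $\sigma$ is extended and some machine changes its output. Each machine does this at most $b+1$ times, counting its first conjecture. So this case is impossible.

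*Case 2: Step 3.2 succeeds infinitely often in some stage.* This gives an infinite legal play against the winning strategy, which is also impossible.

*Case 3: Some execution of step 3 never ends.* Let $L=L(X)$ for the current request $X$. Nothing further is enumerated, so $m$ of the sets $A^e_i$ equal $L$, and $L\in\mathcal L$. Let $T$ be a text for $L$ extending $\sigma$. Since search 3.1 fails, each $\mathbf M_j$ keeps the output $\mathbf M_j(\sigma)$ on the rest of $T$.

If $r$ of the machines identified $T$, their outputs on $\sigma$ would be grammars for the finite set $L$. Search 3.2 would then succeed for large $t$. Thus the team fails on $T$, a contradiction. ∎

PROOF (Theorem 2). Combine Lemmas 2 and 3. ∎

We turn to the consequences. In [JSV95], the power of a team with success ratio $\frac12$ depends on the parity of the number of required successes. For languages, every modulus plays such a role once the ratio is small enough.

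**Corollary 1** *For every $M$ there is a $k_0$ such that, for all $k\ge k_0$ and $1\le m,r\le M$,*
$$\mathbf{Team}^m_{km}\mathbf{TxtFin}\subseteq\mathbf{Team}^r_{kr}\mathbf{TxtFin}\iff m\text{ divides } r .$$

PROOF. If $m$ divides $r$, use cloning. Otherwise $kr\le(\lceil r/m\rceil-1/m)\,km$, and Theorem 1 rules out the inclusion for large $k$. There are only finitely many pairs $m,r$ to consider. ∎

The remaining results come from letting $m$ grow as the success ratio decreases.

**Lemma 4** *For every sufficiently large integer $k$ there is an $m$ such that the ant player has a winning strategy in $G(m,mk;1,s)$ whenever*
$$1\le s\le k(\ln\ln k-4\ln\ln\ln k-2).$$

PROOF. Let $C=\lfloor\ln\ln k-4\ln\ln\ln k\rfloor$, and assume $C\ge2$. We apply Lemma 2 with $r=q=1$, $m=C^2$, $\beta=1-1/C$, and $n=mk$.

Since $\ln(1-x)\ge-x-x^2$ for $0\le x\le\frac12$, we have $\beta^m\ge e^{-C-1}$. Hence $1/\delta\le4C^2e^{C+1}$ and $\ln B=O(C)$. It follows that
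$$\ln\bigl(B^{1/\delta}\bigr)=O(C^3e^C)=O\!\left(\frac{\ln k}{\ln\ln k}\right),$$
so $n\ge B^{1/\delta}$ for large $k$. Finally,
$$(1-\beta-\delta)n=(C-\beta^m/4)k\ge(C-1)k\ge s.\qquad ∎$$

**Theorem 3** *For all sufficiently small $p>0$ and all $b\in N$, if $\mathbf{Prob}^p\mathbf{TxtFin}\subseteq\mathbf{Team}^1_s\mathbf{TxtEx}_b$, then*
$$s>\frac1p\left(\ln\ln\frac1p-5\ln\ln\ln\frac1p\right).$$

PROOF. Let $k=\lceil1/p\rceil-1$. For small $p$, the displayed bound is at most the bound in Lemma 4. If $s$ does not exceed it, Lemmas 3 and 4 give a class in $\mathbf{Team}^m_{mk}\mathbf{TxtFin}$ that is not in $\mathbf{Team}^1_s\mathbf{TxtEx}_b$.

Since $kp<1$, a fixed number of coin flips suffices to select one of the $mk$ machines so that each is selected with probability at least $p/m$. Running the selected machine shows that the class is in $\mathbf{Prob}^p\mathbf{TxtFin}$. ∎

In Cats versus Ants with threshold $p$ (see [SVZ23]), one player moves ants of total weight 1 upward through the finite sets. The other player also moves cats only upward, and must bring a cat to each set whose weight reaches the threshold. Let $K(p)$ be the least number of cats that suffices.

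**Corollary 2** $K(p)\ge(1-o(1))\frac1p\ln\ln\frac1p$ *as* $p\to0$.

PROOF. Take $k=\lceil1/p\rceil-1$ and follow the strategy of Lemma 4, giving each ant weight $1/(mk)$. Every request has weight $1/k>p$. After each request, wait for a cat to reach it and record that cat as the answer. Cats move only upward, so the recorded answers are legal in our game. Hence some request is never reached. ∎

For the last result we use the definitions of [SVZ23]. The complexity $D(S)$ is the least length of a binary input on which a fixed optimal machine enumerates $S$. The probability $R(S)$ is the probability that a fixed optimal randomized machine enumerates $S$, and $H(S)=\log(1/R(S))$. Optimality of the randomized machine means that for every randomized machine $P$ there is a constant $c_P>0$ such that, for all $S$,
$$R(S)\ge c_P\Pr[P\text{ enumerates } S].$$

**Theorem 4** *For every $\gamma$ with $0<\gamma<1$ there are infinitely many finite sets $F$ such that*
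$$D(F)\ge H(F)+\gamma\log\log H(F).$$
*In particular, $D(F)-H(F)$ is not bounded above.*

PROOF. For $i\ge1$ put
$$h_i=2^{2^{i^2}},\qquad k_i=2^{h_i},\qquad l_i=h_i+i^2-3 .$$
The number $s_i$ of binary inputs of length at most $l_i$ is less than $\frac14 2^{i^2}k_i$. On the other hand, $\ln\ln k_i=(\ln2-o(1))2^{i^2}$. By Lemma 4, for all large $i$ there is an $m$ such that the ant player wins $G(m,mk_i;1,s_i)$. Such an $m$ and a winning strategy can be found effectively from $i$.

Play this strategy, taking the $s_i$ inputs as cats. After each request $X$, search for an input on which the optimal machine has, at some step, enumerated exactly $X$. Take the first input found as the answer. As in Lemma 3, all these answers are legal. So some request $F_i$ is never answered. Since $F_i$ is finite, it follows that $D(F_i)>l_i$.

Now let $P$ be the following randomized machine. It chooses $i$ with probability $2^{-i}$ and searches for the strategy above. It then chooses one of the $mk_i$ ants uniformly, simulates the play, and enumerates every number that this ant ever holds. For large $i$, $m$ ants end the play holding $F_i$, so $P$ enumerates $F_i$ with probability at least $2^{-i}/k_i$. Thus $H(F_i)\le h_i+i+O(1)$, and for large $i$,
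$$D(F_i)-H(F_i)\ge i^2-i-O(1).$$

Since $D(F_i)\to\infty$, each set occurs only finitely often among the $F_i$. The probabilities $R(S)$ sum to at most 1, so $H(F_i)\to\infty$. Finally, $\log\log H(F_i)\le i^2+1$ for large $i$, and the theorem follows. ∎

The prefix version of $D$, used by Chaitin and Solovay, is at least $D-O(1)$. Theorem 4 therefore holds for it as well.

## 4 Conclusions

For fixed numbers of required successes, we have determined the asymptotic cost of simulating one team of finite language learners by another. It is the cost of cloning, and bounded numbers of mind changes do not lower it. This contrasts with finite identification of functions, where $4n/m$ machines always suffice for one success. It also follows that Pitt's connection cannot be restored for $\mathbf{TxtFin}$ by any constant factor.

The picture remains incomplete when $m$ grows with $n$. For $r=1$ and fixed $\varepsilon>0$, Theorem 2 shows that $(1-\varepsilon)n$ machines are needed for all $m$ up to a constant multiple of $\log\log n$, with the constant depending on $\varepsilon$. We do not know how much further this range extends. Correspondingly, we have no upper bound matching Theorem 3 or Corollary 2, and Theorem 4 concerns the additive term in Solovay's inequality, not its leading factor. It would be interesting to know whether $K(p)=O(\frac1p\log\log\frac1p)$.
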